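# Learning Angles from Pairwise Comparisons: Phase Unwrapping on Any Graph Within a Logarithmic Factor of the Optimal Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Unknown angles sit at the $n$ vertices of a connected graph, and each edge reports a noisy difference of its endpoints modulo $2\pi$. Once the missing multiples of $2\pi$ are restored, least squares applies and effective resistances give its error. Restoring them, known as unwrapping, is a closest vector problem in a lattice with one dimension per independent cycle. We show that one semidefinite program solves this problem on every graph, for every noise vector that exact closest-vector decoding would still tolerate after amplification by $100\log n$.

For independent Gaussian noise of variance $1/k$, let $k^*$ be the least $k$ at which some procedure unwraps with probability $1/2$. Our algorithm does so at $k=O(k^*\log^2n)$. For $k\ge C(1+k^*)\log^3n$ it attains the minimax estimation risk within a factor $1+1/n$. We determine $k^*$ up to polylogarithmic factors on every graph. We also show that the standard relaxation for phase synchronization is tight with probability $1-\delta$ once $k\ge Ck^*\log^2n\log(2/\delta)$. No assumption is made on the spectral gap, the degrees or the diameter.

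## 1. Introduction

A basic problem in learning from pairwise comparisons is to find the best accuracy that a given comparison graph allows, and to reach it efficiently. Hendrickx, Olshevsky and Saligrama (2020) solved this problem up to a constant for the Bradley–Terry–Luce (BTL) model, when the number $k$ of comparisons per edge exceeds an unspecified function of the instance. Their method turns the data on each edge into a real-valued difference and then solves a Laplacian system. The resulting rate is an average of effective resistances, divided by $k$.

Such a result leaves two questions open. At what value of $k$ does the problem become a linear one? And can an efficient algorithm make the reduction as soon as it is statistically possible?

We answer both questions, up to logarithmic factors, when the quantities being compared are angles. This case arises in phase synchronization, interferometry and planar robot localization. It is also a case where the reduction is a real obstacle. No single edge can be converted to a real difference, because the ambiguities must be resolved consistently around all cycles. This is a lattice decoding problem. For general lattices, decoding even within a polynomial factor of the optimal noise level is believed to be hard (Regev, 2009; Lyubashevsky & Micciancio, 2009).

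### 1.1. Previous work

Estimation of angles on graphs, and the Laplacian form of its Cramér–Rao bound, were studied by Howard et al. (2010) and Boumal et al. (2014). Carlone & Censi (2014) reduced the problem to integer least squares on the cycle space and gave an algorithm that returns a confidence set of integer hypotheses. The lattice involved is dual to the lattice of integer flows (Bacher et al., 1997). Closest vectors in the flow lattice can be found in polynomial time (McCormick et al., 2021), but that algorithm does not apply to the dual.

The semidefinite relaxation for this problem is due to Singer (2011). It is well understood on complete graphs (Bandeira et al., 2017; Zhong & Boumal, 2018), and the exact minimax risk is known on Erdős–Rényi graphs (Gao & Zhang, 2021). Abbe et al. (2018) proved weak recovery on grids of dimension at least three.

On general graphs, the relaxation is often tight in experiments despite poor connectivity (Carlone et al., 2016; Rosen et al., 2019). The available guarantees depend on the spectral gap $\mu_2$ of the Laplacian (Eriksson et al., 2018; McRae & Boumal, 2024; Ding et al., 2026). For example, McRae and Boumal require the noise matrix to have norm $O(\mu_2/\sqrt n)$. For noise of variance $1/k$ this forces $k\gtrsim n/\mu_2^2$, which is $n^5$ on a ladder. We know of no earlier guarantee that is within a polylogarithmic factor of the optimal decoder on all graphs.

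### 1.2. Our contribution

We compare a polynomial-time algorithm directly with the optimal decoder, for each graph and each noise vector. The loss is a factor $O(\log n)$ in the noise amplitude. The comparison is deterministic, so the noise may be dependent or adversarial. For Gaussian noise it gives the minimax risk, with its exact constant, beyond an explicit value of $k$.

The main tool is an inequality for drawings of a graph in the plane. It bounds a weighted signed area by the Dirichlet energy of the drawing, with a constant set by the decoding margin of the weights. It can be viewed as a graph version of the inequality of Wente (1969).

The proof uses two classical ideas: area is the integral of the winding number (see Banchoff & Pohl, 1971), and radial projections can be averaged over their centers (Federer & Fleming, 1960). The principle that relaxations are exact on sufficiently stable instances comes from work on Max-Cut (Bilu & Linial, 2012; Makarychev et al., 2014).

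## 2. Problem Statement and Main Results

### 2.1. The model

Let $G=(V,E)$ be a connected simple graph with $V=\{1,\dots,n\}$ and $m$ edges. Trees need no unwrapping, so we assume that $G$ has a cycle. Orient the edges arbitrarily and write $(\nabla x)_e=x_u-x_v$ for $e=(u,v)$. We observe
$$y\equiv\nabla\theta+\eta \pmod{2\pi},$$
where $\theta$ is the vector of unknown angles and $\eta\in\mathbb R^E$ is noise. In the *Gaussian model of precision $k$*, the $\eta_e$ are independent centered Gaussians of variance $1/k$. The real number $k>0$ plays the role of the number of comparisons per edge.

Let $M$ be the incidence matrix, so that $\nabla=M^T$, and put
$$L=MM^T,\qquad \Pi=M^TL^\dagger M,\qquad P=\mathrm{Id}-\Pi .$$
Then $P$ is the orthogonal projection onto the *circulations*, the vectors $J$ with $MJ=0$. We write $R_{uv}$ for effective resistance and $R_{\max}$ for its largest value. Logarithms are natural, and $c,C$ denote positive absolute constants.

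A procedure **unwraps** if it outputs $P\eta$. This vector records the total noise around each cycle, which the data show only modulo $2\pi$. It determines the least squares estimate, up to a global rotation, because
$$y-P\eta\equiv\nabla\theta^{\rm LS}\pmod {2\pi},\qquad \theta^{\rm LS}=\theta+L^\dagger M\eta. \tag{1}$$

Define
$$\mathcal W=\{\nabla\phi+2\pi s:\ \phi\in\mathbb R^V,\ s\in\mathbb Z^E\},\qquad \Lambda=P\mathcal W=2\pi P\mathbb Z^E\subset\mathcal W.$$
Since $P$ is rational, $\Lambda$ is a lattice. We call its nonzero elements *vortices* and let $\lambda$ be the least Euclidean norm of a vortex.

The data determine the coset $P\eta+\Lambda$, and the *closest-vector decoder* returns its shortest element. The behavior of this decoder is described by the seminorm
$$N(\eta)=\sup_{\omega\in\Lambda\setminus\{0\}}\frac{2\langle\eta,\omega\rangle}{\|\omega\|^2}.$$
It unwraps if $N(\eta)<1$ and fails if $N(\eta)>1$.

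### 2.2. The algorithm

Complex inner products are linear in their first argument.

**Algorithm 1** (with an integer parameter $t\ge1$).

1. Represent each $y_e$ in $(-\pi,\pi]$. Replace $e$ by a path of $t$ edges oriented like $e$, and give each new edge $f$ the measurement $y_f=y_e/t$.
2. Find complex unit vectors $\psi_a$, one per vertex of the new graph, that minimize
$$F(\psi)=\sum_{f=(a,b)}\|\psi_a-e^{iy_f}\psi_b\|^2$$
up to an additive error $(2n)^{-5}$.
3. For $v\in V$ set $\phi_v=\arg\langle\psi_v,\psi_1\rangle$. Let $r\in(-\pi,\pi]^E$ be the residue of $y-\nabla\phi$.
4. Output $Pr$ and $\hat\theta=\phi+L^\dagger Mr$.

The dimension of the vectors in step 2 is unrestricted. That step is therefore a semidefinite program over matrices with unit diagonal, and the algorithm runs in time polynomial in $n$ and $t$. For $t=1$ the program is the *standard relaxation*. We call it *tight* if it has an optimal solution of rank one.

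### 2.3. Main results

**Theorem 1.** *For every $G$, every $\theta$ and every noise vector satisfying*
$$N(\eta)\le\frac1{100\log n},$$
*Algorithm 1 with $t=2n$ unwraps and returns $\theta^{\rm LS}$ up to a global rotation.*

Thus $\Lambda$ can be decoded efficiently on its entire Voronoi cell shrunk by $100\log n$. This region contains the ball of radius $\lambda/(200\log n)$ and can be much larger.

We now turn to the Gaussian model. Let $k^*$ be the least precision at which some procedure, of any running time, unwraps with probability at least $1/2$ for every $\theta$. As in Hendrickx et al. (2020), we measure error by a squared sine, here between the vectors $(e^{i\hat\theta_v})$ and $(e^{i\theta_v})$:
$$\sin^2(\hat\theta,\theta)=\frac1{n^2}\sum_{u,v}\Big(1-\cos\big(\hat\theta_u-\hat\theta_v-\theta_u+\theta_v\big)\Big).$$

**Theorem 2.** *Consider the Gaussian model, and run Algorithm 1 with $t=2n$.*

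*(a) Suppose some procedure unwraps with probability at least $1-\delta$ for every $\theta$ at precision $k$. Then the algorithm does so at every precision $k'\ge10^4k\log^2n$.*

*(b) For every $k$, every estimator of the angles satisfies*
$$\sup_\theta \mathbb E\sin^2(\hat\theta,\theta)\ \ge\ \mathcal R(k):=\frac1{n^2}\sum_{u,v}\big(1-e^{-R_{uv}/(2k)}\big).$$
*If $k\ge C(1+k^*)\log^3n$, the algorithm has risk at most $(1+1/n)\mathcal R(k)$ for every $\theta$. Both bounds also hold for each pair $u,v$ separately.*

When $k\gg R_{\max}$ we have $\mathcal R(k)\sim\mathrm{Tr}(L^\dagger)/(nk)$, which has the form of the BTL rate. The theorem also covers cases where distant pairs cannot be estimated at all.

The next result locates $k^*$. For a function $a$ on $V$, write $\bar a_e=(a_u+a_v)/2$, and define
$$\kappa=\max_{a\in\mathbb R^V:\ \|\nabla a\|=1}\ \frac12\sum_{e,f\in E}\Pi_{ef}^2(\bar a_e-\bar a_f)^2 .$$
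Here $\Pi_{ef}$ is the current through $f$ when a unit current is sent between the ends of $e$. The number $\kappa$ is a generalized eigenvalue, so it can be computed in polynomial time.

**Theorem 3.** *On every $G$ we have $\kappa\le R_{\max}$ and, with absolute constants $C,C'$,*
$$\frac1{\lambda^2}\ \le\ k^*\ \le\ C(1+\kappa)\log n\ \le\ \frac{C'\log^5n}{\lambda^2}.$$

Up to logarithms, then, the only obstruction to unwrapping is a single vortex of small energy. Our last result concerns the relaxation without subdivision.

**Theorem 4.** *(a) In the Gaussian model, let $0<\delta<1$ and $k\ge Ck^*\log^2n\,\log(2/\delta)$. With probability at least $1-\delta$, the standard relaxation has a unique optimum, this optimum has rank one, and Algorithm 1 with $t=1$ unwraps.*

*(b) On every sufficiently large square grid there is a noise vector with $N(\eta)\le C/\log n$ for which the standard relaxation is not tight.*

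## 3. Examples

Suppose that cycles of length at most $\ell$ span the circulations, and choose a basis of such cycles. If $k\ge C\ell\log n$, then with probability at least $1/2$ every noise sum around these cycles lies in $(-\pi,\pi)$. These sums can then be read from the data, and they determine $P\eta$. Hence
$$k^*\le C\ell\log n. \tag{2}$$

Combining (2) with Theorem 3 gives the table below. The last two columns show the order of precision at which tightness is guaranteed with fixed confidence. In the last column this order is a lower bound on what the spectral condition requires.

| Graph | $k^*$ | Theorem 4(a) | $n/\mu_2^2$ |
|---|---|---|---|
| Square grid | $O(\log n)$ | $\log^3n$ | $n^3$ |
| Ladder | $O(\log n)$ | $\log^3n$ | $n^5$ |
| Two-dimensional torus | $O(\log^2n)$ | $\log^4n$ | $n^3$ |
| Bounded-degree expander with edges subdivided into $\ell$ parts | between $c\ell$ and $C\ell\log n$ | $\ell\log^3n$ | $n\ell^4$ |

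The ladder has $R_{\max}$ of order $n$. Resistances therefore determine the error after unwrapping, but the largest resistance can greatly overstate the precision needed for unwrapping or for tightness.

## 4. Conclusions

On every graph, unwrapping Gaussian noise in polynomial time costs at most a factor $O(\log^2n)$ in precision. Slightly beyond that point, the resistance formula for the minimax risk is exact up to a factor $1+1/n$.

The results have three limitations. The algorithm is polynomial but not nearly linear. We do not know whether another efficient algorithm can avoid the logarithm in Theorem 1. Finally, useful estimation may remain possible below $k^*$, as it does on complete graphs with large noise, and our upper bounds do not cover that range.

## 5. Proof of Theorem 1

The proof has three steps.

- After a rotation at each vertex, the objective becomes a Dirichlet energy minus a signed area.
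- The area is an average of inner products with elements of $\mathcal W$, so $N(\eta)$ controls it.
- Subdivision makes the difference between an angle and its sine negligible.

### 5.1. Notation

For a complex scalar or vector function $x$ on the vertices of a graph, and a real edge vector $w$, put
$$\mathcal E(x)=\sum_{e=(u,v)}\|x_u-x_v\|^2,\qquad \mathcal A_w(x)=\sum_{e=(u,v)}w_e\operatorname{Im}\langle x_u,x_v\rangle .$$

Suppose the measurements are congruent to $\nabla\phi^*+\rho$ modulo $2\pi$, and write $\psi_v=e^{i\phi_v^*}x_v$. Expanding $\|x_u-e^{i\rho_e}x_v\|^2$ for unit vectors gives
$$F(\psi)=F_0+\sum_e\cos\rho_e\,\|x_u-x_v\|^2-2\mathcal A_{\sin\rho}(x). \tag{3}$$
Here $F_0=\sum_e(2-2\cos\rho_e)$ is the value attained by a constant $x$.

For a circulation $J$ and $\omega\in\mathcal W$, we have $\langle J,\omega\rangle=\langle J,P\omega\rangle$. Consequently
$$|\langle J,\omega\rangle|\le\tfrac12N(J)\|\omega\|^2,\qquad \|J\|_\infty\le\pi N(J). \tag{4}$$
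The second bound follows from the first by taking $\omega$ to be $2\pi$ times a coordinate vector.

### 5.2. The area inequality

**Lemma 5.** *On a connected graph with $m$ edges, every circulation $J$ and every complex vector function $x$ satisfy*
$$|\mathcal A_J(x)|\le\Gamma_m\,N(J)\,\mathcal E(x),\qquad \Gamma_m=6+2\log m .$$

*Proof.* Summing over coordinates reduces the claim to scalar $x$. Adding a constant $z$ to $x$ changes the edge vector $\operatorname{Im}\langle x_u,x_v\rangle$ by the gradient of $\operatorname{Im}\langle x,z\rangle$, so it leaves $\mathcal A_J$ unchanged. We may thus assume that $x$ vanishes at some vertex and that $\mathcal E(x)=1$. By Cauchy–Schwarz along paths, all the points $x_v$ lie in the disc $D$ of radius $\sqrt m$ about the origin.

Draw each edge as a straight segment. For a point $p$ on none of the segments, let
$$\omega_e^p=\operatorname{Im}\int_{x_v}^{x_u}\frac{dz}{z-p}\in(-\pi,\pi)$$
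be the angle under which $e$ is seen from $p$. This angle is congruent to $\arg(x_u-p)-\arg(x_v-p)$, so $\omega^p\in\mathcal W$.

Let $dp$ denote area measure. For $z\in D$, the Cauchy transform of the disc is $\int_D(z-p)^{-1}dp=\pi z^*$, where $z^*$ is the conjugate of $z$. Fubini's theorem gives
$$\int_D\omega_e^p\,dp=\pi\operatorname{Im}\int_{x_v}^{x_u}z^*\,dz=\pi\operatorname{Im}\langle x_u,x_v\rangle .$$
Together with (4), this yields
$$|\mathcal A_J(x)|=\frac1\pi\Big|\int_D\langle J,\omega^p\rangle\,dp\Big|\le\frac{N(J)}{2\pi}\sum_e\int_D(\omega_e^p)^2\,dp. \tag{5}$$

Consider an edge drawn with length $\ell_e>0$; edges of length zero contribute nothing. If $p$ is at distance $d\ge\ell_e$ from its midpoint, then
$$|\omega_e^p|\le2\arcsin\frac{\ell_e}{2d}\le\frac{\pi\ell_e}{3d}.$$
For smaller $d$ we use $|\omega_e^p|\le\pi$. Since $d\le2\sqrt m$ on $D$, integration in polar coordinates gives
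$$\int_D(\omega^p_e)^2\,dp\le\pi^3\ell_e^2\Big(1+\frac29\log\frac{2\sqrt m}{\ell_e}\Big).$$

The numbers $\ell_e^2$ form a probability vector, so $\sum_e\ell_e^2\log(1/\ell_e)\le\frac12\log m$. The right side of (5) is therefore at most
$$\frac{\pi^2}2\Big(1+\frac29\log(2m)\Big)N(J)\le\Gamma_mN(J).\qquad\square$$

### 5.3. Rounding

The next lemma shows that a coarse solution is enough for exact unwrapping.

**Lemma 6.** *Suppose that $y\equiv\nabla\phi^*+\rho$ on $G$, with $\|\rho\|_\infty\le1$ and $P\rho=P\eta$. Suppose also that the vectors $x_v=e^{-i\phi^*_v}\psi_v$ satisfy $\|x_v-x_1\|\le1/2$ for all $v\in V$. Then Algorithm 1 unwraps and returns $\theta^{\rm LS}$ up to a global rotation.*

*Proof.* Since $|\langle x_v,x_1\rangle-1|\le1/2$, we have $\phi_v\equiv\phi^*_v-\phi_1^*+\epsilon_v$ with $|\epsilon_v|\le\pi/6$. Thus $r\equiv\rho-\nabla\epsilon$. The entries on the right have absolute value at most $1+\pi/3<\pi$, so this congruence is an equality. Hence $Pr=P\eta$.

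Finally, $\nabla\hat\theta=\nabla\phi+r-Pr\equiv y-P\eta$, and (1) applies. $\square$

### 5.4. Combining the steps

*Proof of Theorem 1.* Put $J=P\eta$, so that $N(J)=N(\eta)$. Let $G_t$ be the subdivided graph, and let $j$ be the circulation on $G_t$ equal to $J_e/t$ along the path replacing $e$.

Subdivision does not increase $N$. To see this, take $\omega\in\mathcal W(G_t)$ and sum it along each path. The result is a vector $\Omega\in\mathcal W(G)$ with $\|\Omega\|^2\le t\|\omega\|^2$. Hence
$$2\langle j,\omega\rangle=\frac2t\langle J,\Omega\rangle\le N(J)\|\omega\|^2.$$
The graph $G_t$ has $mt\le n^3$ edges, so $\Gamma_{mt}\le12\log n$. Lemma 5 and (4) now give
$$2|\mathcal A_j(x)|\le0.24\,\mathcal E(x),\qquad \|j\|_\infty\le0.04/t .$$

By (1), $\theta^{\rm LS}$ extends along the paths to a function $\phi^*$ on $G_t$ for which the measurements are congruent to $\nabla\phi^*+j$. We apply (3) with $\rho=j$. On each edge $f=(a,b)$,
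$$\cos j_f\ge0.99,\qquad |j_f-\sin j_f|\le\tfrac14t^{-3},\qquad |\operatorname{Im}\langle x_a,x_b\rangle|\le\|x_a-x_b\|.$$
The last two bounds imply $2|\mathcal A_{\sin j}(x)-\mathcal A_j(x)|\le\frac14\mathcal E(x)+\frac14mt^{-5}$. Therefore
$$F(\psi)-F_0\ge\tfrac12\mathcal E(x)-\tfrac14mt^{-5}.$$

The computed solution has $F(\psi)\le F_0+t^{-5}$, so $\mathcal E(x)\le2mt^{-5}$. Any two original vertices are joined by at most $nt$ edges of $G_t$. It follows that
$$\|x_v-x_1\|^2\le nt\,\mathcal E(x)\le\frac{2nm}{t^4}\le\frac14.$$
Lemma 6, with $\rho=J$, completes the proof. $\square$

## 6. Proof of Theorem 2

We first identify the optimal procedure and then compare Algorithm 1 with it. From now on $g$ is a standard Gaussian vector in $\mathbb R^E$, and $\eta=g/\sqrt k$.

### 6.1. The optimal decoder

**Lemma 7.** *The best probability of unwrapping that can be guaranteed for all $\theta$ is $\mathbb P(N(g)\le\sqrt k)$. In particular, $\sqrt{k^*}$ is the median of $N(g)$. Moreover, $N$ is $(2/\lambda)$-Lipschitz, and for $s\ge0$,*
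$$\frac2\lambda\le\frac32\sqrt{k^*},\qquad \mathbb P\Big(N(g)>\big(1+\tfrac32s\big)\sqrt{k^*}\Big)\le e^{-s^2/2},\qquad \mathbb EN(g)\le3\sqrt{k^*}. \tag{6}$$

*Proof.* Give $\theta$ the uniform prior. Then $\theta^{\rm LS}$ modulo $2\pi$ is uniform and independent of $\eta$. By (1), the law of $y$ given $J=P\eta$ depends only on the coset $J+\Lambda$, and $y$ determines this coset.

The posterior of $J$ is therefore supported on the coset, with weights proportional to $e^{-k\|J\|^2/2}$. The shortest element maximizes the probability of success, and ties have probability zero. The success probability of this rule does not depend on $\theta$, which proves the first claim.

The Lipschitz bound follows from the definition of $N$. A shortest vortex gives $N(g)\ge(2/\lambda)|Z|$ for a standard normal $Z$, and the median of $|Z|$ exceeds $2/3$. This proves the first inequality in (6). The second is Gaussian concentration about the median, and the third follows by integrating the second. $\square$

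Part (a) is now immediate. Its hypothesis gives $\mathbb P(N(g)\le\sqrt k)\ge1-\delta$, and on this event Theorem 1 applies to $g/\sqrt{k'}$.

### 6.2. The minimax risk

Keep the uniform prior and put $\zeta=L^\dagger M\eta$. This Gaussian vector is independent of $P\eta$, and hence of the pair $(\theta^{\rm LS}\bmod2\pi,\ P\eta)$. That pair determines the data.

Since $\theta=\theta^{\rm LS}-\zeta$, the error of any estimate of $\theta_u-\theta_v$ has the form $B+\zeta_u-\zeta_v$ modulo $2\pi$, with $B$ independent of $\zeta$. The variance of $\zeta_u-\zeta_v$ is $R_{uv}/k$, so
$$\mathbb E\cos(B+\zeta_u-\zeta_v)=e^{-R_{uv}/(2k)}\,\mathbb E\cos B\le e^{-R_{uv}/(2k)}.$$
This proves the lower bound.

For the upper bound, let $\delta$ be the probability that the hypothesis of Theorem 1 fails. For every $\theta$, the algorithm's risk on the pair $u\ne v$ is at most $1-e^{-R_{uv}/(2k)}+2\delta$.

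Write $k=s(1+k^*)\log^2n$ with $s\ge C\log n$. Then (6) gives $\delta\le e^{-cs}$. Taking $\ell=n$ in (2) shows that $k=O(sn\log^3n)$. For a large enough $C$ we therefore have $\delta\le1/(8n^2k)$.

Finally, $R_{uv}\ge1/n$ and $k\ge1$, so $1-e^{-R_{uv}/(2k)}\ge1/(4nk)\ge2n\delta$. This gives the factor $1+1/n$ for each pair. Summing over pairs proves part (b). $\square$

## 7. Proof of Theorem 3

The bound $k^*\ge1/\lambda^2$ is contained in (6). For the upper bounds, we control $N$ by the norm of a Gaussian matrix with variance parameter $\kappa$. We then control $\kappa$ through a weighted form of Lemma 5.

### 7.1. From vortices to a matrix norm

Let $\mathcal H$ be the space of real functions on $V$ modulo constants, with norm $\|\nabla a\|$. Products of edge vectors are taken entrywise. Since $\bar a\nabla b+\bar b\nabla a=\nabla(ab)$, each circulation $J$ defines an antisymmetric form on $\mathcal H$:
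$$T_J(a,b)=\langle J,\bar a\nabla b\rangle=-\langle J,\bar b\nabla a\rangle .$$
Direct expansion gives $\mathcal A_J(a+ib)=2T_J(a,b)$, and so $|\mathcal A_J(x)|\le\|T_J\|\mathcal E(x)$.

For a vortex $\omega\equiv\nabla\phi$, take $x=e^{i\phi}$. Then $\mathcal A_J(x)=\langle J,\sin\omega\rangle$ and $\mathcal E(x)\le\|\omega\|^2$. The inequality $|s-\sin s|\le s^2/2$ now gives
$$N(J)\le2\|T_J\|+\|J\|_\infty. \tag{7}$$

Let $J=Pg$ and let $(b_l)$ be any orthonormal basis of $\mathcal H$. The vectors $\nabla b_l$ form an orthonormal basis of the range of $\Pi$. Hence
$$
\begin{aligned}
\mathbb E\|T_J(a,\cdot)\|^2&=\sum_l\|P(\bar b_l\nabla a)\|^2=\|P\operatorname{diag}(\bar a)\Pi\|_F^2\\
&=\frac12\sum_{e,f}\Pi_{ef}^2(\bar a_e-\bar a_f)^2.
\end{aligned}\tag{8}
$$
Thus $\|\mathbb E\,T_JT_J^T\|=\|\mathbb E\,T_J^TT_J\|=\kappa$.

A centered Gaussian $d\times d$ matrix with this variance parameter has expected norm at most $\sqrt{2\kappa\log(2d)}$ (Tropp, 2015, Theorem 4.1.1). Also, $\mathbb E\|Pg\|_\infty\le\sqrt{2\log(2m)}$. The median of $N(g)$ is at most twice its mean, so (7) gives $k^*\le C(1+\kappa)\log n$.

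To see that $\kappa\le R_{\max}$, choose representatives $b_l$ that vanish at vertex $1$. Then $\sum_lb_l(v)^2=R_{1v}$. Dropping $P$ from the first sum in (8) bounds that sum by $R_{\max}\|\nabla a\|^2$.

### 7.2. A weighted area inequality

**Lemma 8.** *For every real function $a$ and every positive function $h$ on $V$,*
$$\|P(\bar h\nabla a)\|^2\le\frac{36\Gamma_m^2}{\lambda^2}\,\|\nabla\sqrt h\|^2\sum_e\bar h_e(\nabla a)_e^2 .$$

*Proof.* For $\tau>0$, set $x=\sqrt h\,e^{i\tau a}$ and $q_e=(\nabla\sqrt h)_e^2+\tau^2\bar h_e(\nabla a)_e^2$. Since $\sqrt{h_uh_v}=\bar h_e-\frac12(\nabla\sqrt h)_e^2$, we have
$$|x_u-x_v|^2\le q_e,\qquad \big|\operatorname{Im}\langle x_u,x_v\rangle-\tau\bar h_e(\nabla a)_e\big|\le q_e/2 .$$
For every circulation $J$, Lemma 5 and (4) therefore give
$$\tau|\langle J,\bar h\nabla a\rangle|\le\Big(\Gamma_m+\frac\pi2\Big)N(J)\sum_eq_e .$$
Optimizing over $\tau$, we obtain
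$$|\langle J,\bar h\nabla a\rangle|\le3\Gamma_mN(J)\,\|\nabla\sqrt h\|\Big(\sum_e\bar h_e(\nabla a)_e^2\Big)^{1/2}.$$
Now take $J=P(\bar h\nabla a)$ and use $N(J)\le2\|J\|/\lambda$. $\square$

### 7.3. Choosing the basis

To apply Lemma 8 in (8), we need a basis of nonnegative functions with little overlap. The construction below follows the use of vertex elimination and logarithmic energy bounds by Schild, Rao and Srivastava (2018), with a random order as in Kyng & Sachdeva (2016).

Order the vertices uniformly at random as $v_1,\dots,v_n$. For $l\ge2$, let $h_l$ equal $1$ at $v_l$, equal $0$ at $v_1,\dots,v_{l-1}$, and be harmonic elsewhere. Then $0\le h_l\le1$. These functions have three further properties.

First, they form an orthogonal basis of $\mathcal H$. Indeed, $Lh_l$ is supported on $\{v_1,\dots,v_l\}$, where every later function vanishes.

Second, $\mathbb Eh_l(v)=1/l$ for every $v$. Given the set $\{v_1,\dots,v_l\}$, there are $l$ equally likely choices of $h_l$, and they sum to one.

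Third, summation by parts gives $\langle\nabla h_l,\nabla f(h_l)\rangle=(f(1)-f(0))\|\nabla h_l\|^2$ for any function $f$. Take $f(s)=\log(s+1/n)$ and use $(\sqrt\alpha-\sqrt\beta)^2\le\frac14(\alpha-\beta)\log(\alpha/\beta)$. This yields
$$\big\|\nabla\sqrt{h_l+1/n}\big\|^2\le\tfrac14\log(n+1)\,\|\nabla h_l\|^2.$$

Apply Lemma 8 to $h_l+1/n$. Adding the constant does not change $P(\bar h_l\nabla a)$. The quantity in (8) is therefore at most
$$\frac{9\Gamma_m^2\log(n+1)}{\lambda^2}\sum_e(\nabla a)_e^2\sum_{l=2}^n\Big(\bar h_{l,e}+\frac1n\Big).$$
The quantity in (8) does not depend on the order, while the inner sum has expectation at most $1+\log n$. Hence $\kappa\le C\log^4n/\lambda^2$.

Finally, $\lambda\le2\pi$, as is seen by projecting $2\pi$ times the indicator of an edge on a cycle. The same bound therefore holds for $1+\kappa$, and the theorem follows. $\square$

## 8. Proof of Theorem 4

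### 8.1. Tightness under Gaussian noise

Without subdivision, $\sin(P\eta)$ need not be close to a circulation. We instead construct a stationary point, at which the sines of the residuals form an exact circulation, and compare that circulation with a Gaussian vector.

Let $h(s)=\sin s$ on $[-1,1]$, extended affinely to a $C^1$ function on $\mathbb R$. Then $h$ is odd and $1/2\le h'\le1$. Let $H$ be a primitive of $h$, and let $\chi$ minimize $\sum_eH(\eta_e-(\nabla\chi)_e)$. The minimizer is unique up to constants. Define
$$\rho=\eta-\nabla\chi,\qquad I(\eta)=h(\rho).$$
Stationarity says that $I(\eta)$ is a circulation.

By the implicit function theorem, $I$ is $C^1$. Its derivative is $D^{1/2}P_DD^{1/2}$, where $D=\operatorname{diag}(h'(\rho))$ and $P_D$ is the orthogonal projection onto $\ker(MD^{1/2})$. Thus $I$ is $1$-Lipschitz. It is also odd, so $\mathbb EI(\eta)=0$.

We use the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2). For a $C^1$ Lipschitz map $I$ of a centered Gaussian vector $\eta$, a convex function $\Psi$ and an independent copy $\eta'$, it states that
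$$\mathbb E\Psi\big(I(\eta)-\mathbb EI(\eta)\big)\le\mathbb E\Psi\big(\tfrac\pi2I'(\eta)\eta'\big).$$

Given $\eta$, the Gaussian vector $I'(\eta)\eta'$ has covariance at most that of $\eta'$. Taking $\Psi=N$ and using Jensen's inequality and (6), we get
$$\mathbb EN(I(\eta))\le\frac\pi2\,\mathbb EN(\eta')\le5\sqrt{k^*/k}.$$
The function $N\circ I$ is $(2/\lambda)$-Lipschitz. By Gaussian concentration and (6), with probability at least $1-\delta$,
$$N(I(\eta))\le\Big(5+\frac32\sqrt{2\log(1/\delta)}\Big)\sqrt{k^*/k}\le\frac1{100\log n}.$$

On this event, (4) gives $\|I(\eta)\|_\infty\le0.04$. Hence $\|\rho\|_\infty\le0.08$ and $I(\eta)=\sin\rho$. Apply (3) with $\phi^*=\theta+\chi$. By Lemma 5, every feasible $\psi$ satisfies
$$F(\psi)-F_0\ge\tfrac12\mathcal E(x).$$

The minimizers are therefore exactly the constant $x$, so the optimal Gram matrix is unique and has rank one. The computed solution has $\mathcal E(x)\le2(2n)^{-5}$, which gives $\|x_v-x_1\|\le1/2$. Since $P\rho=P\eta$, Lemma 6 proves part (a). $\square$

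### 8.2. A logarithmic loss for worst-case noise

The example is modeled on the first critical field in Ginzburg–Landau theory (see Sandier & Serfaty, 2007).

Take the grid $\{0,\dots,s\}^2$. Identify each unit face with its center, and let $B$ be the face–edge incidence matrix. Fix a smooth function $U\ge0$ supported in $[1/3,2/3]^2$ with $\int U=1$. Put $w(z)=U(z/s)$ and $I=B^Tw$. Then $I$ is a circulation with $\|I\|_\infty\le C/s$. Every vortex has a nonzero sum in $2\pi\mathbb Z$ around some face, so $\lambda\ge\pi$.

We claim that
$$N(I)\le C/\log s. \tag{9}$$

Extend a vortex $\omega$ by zero to the infinite grid, and let $q$ be its sums around faces. Inside the original grid these lie in $2\pi\mathbb Z$. For $z\in\mathbb R^2$, let $Q_r(z)$ be the sum of $q$ over the faces within distance $r$ of $z$.

The Fourier transform $\hat q$ is periodic and satisfies $|\hat q(\xi)|\le|\xi|\,|\hat\omega(\xi)|$ on $[-\pi,\pi]^2$. The transform of a disc of radius $r$ has squared modulus at most $Cr^4(1+r|\xi|)^{-3}$. Integrating this against $r^{-3}dr$ over $r\ge1$ gives at most $C\min(|\xi|^{-2},|\xi|^{-3})$. The periodization of this bound is at most $C|\xi|^{-2}$ on $[-\pi,\pi]^2$. Plancherel's theorem thus gives
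$$\int_1^\infty\frac1{r^2}\int Q_r(z)^2\,dz\,\frac{dr}r\le C\|\omega\|^2.$$
Hence some $r\in[1,\sqrt s]$ has $r^{-2}\int Q_r^2\le C\|\omega\|^2/\log s$.

Let $w_r$ be the average of $w$ over discs of this radius. For large $s$, the values of $Q_r$ on the support of $w$ lie in $2\pi\mathbb Z$, so $|Q_r|\le Q_r^2$ there. Therefore
$$|\langle w_r,q\rangle|=\frac1{\pi r^2}\Big|\int wQ_r\Big|\le\frac{C\|\omega\|^2}{\log s}.$$
The vector $B^T(w-w_r)$ has $O(s^2)$ entries of size $O(r/s^2)$. Since $\|\omega\|\ge\pi$, it follows that $|\langle w-w_r,q\rangle|\le Cs^{-1/2}\|\omega\|^2$. Adding the two bounds and using $\langle I,\omega\rangle=\langle w,q\rangle$ proves (9).

Now take $\theta=0$ and $\eta=\arcsin I$. Since $\|\eta-I\|=O(s^{-2})$, we also have $N(\eta)\le C/\log n$. We use (3) with $\phi^*=0$ and $\rho=\eta$.

*No rank-one point has value below $F_0$.* For $x=e^{i\phi}$, let $\omega\in(-\pi,\pi]^E$ be the residue of $\nabla\phi$. Then
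$$\mathcal E(x)\ge\frac4{\pi^2}\|\omega\|^2,\qquad 2|\mathcal A_I(x)|\le\big(N(I)+\|I\|_\infty\big)\|\omega\|^2.$$
Thus $F\ge F_0$ for large $s$.

*A rank-two point does.* Let $z_v=(v_1\pm iv_2)/s$, so that $\mathcal E(z)\le3$. Each face is drawn with area $s^{-2}$. For one choice of sign,
$$\mathcal A_I(z)=2s^{-2}\sum_fw(f)\longrightarrow2\qquad(s\to\infty).$$
Take $x_v=\big(\sqrt{1-\epsilon^2|z_v|^2},\ \epsilon z_v\big)$. Its first coordinate is real and has energy $O(\epsilon^4)$. Hence
$$F-F_0\le\epsilon^2\big(3-2\mathcal A_I(z)\big)+O(\epsilon^4),$$
which is negative for large $s$ and small $\epsilon$. The relaxation is therefore not tight. $\square$
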